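# Variance Reduction for Local Minima of Every Order: Exact Oracle Complexity and a Tensor Khintchine Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to constant factors, the oracle complexity of finding an approximate local minimum of order $p\ge2$ of a non-convex finite sum, in every sufficiently large dimension $d$. The answer is governed by how fast random sums of tensors of order at most $p$ concentrate. For $(\epsilon,\sqrt\epsilon)$-local minima it is
$$\Theta\Big(n+\big(n^{3/4}+\sqrt{n\min\{n,\log d\}}\big)\epsilon^{-3/2}\Big).$$
In particular, no algorithm improves on full-batch cubic regularization by more than a constant factor uniformly in the dimension, although such an improvement exists for stationary points. To obtain explicit rates at higher order, we prove a Khintchine inequality for the injective tensor norm, which lowers the known dimension factor for third-order tensors from $d^{1/3}$ to $\widetilde O(d^{1/6})$. Consequently, third-order local minima can be found with $O(n+n^{5/6}\epsilon^{-4/3})$ calls, the optimal cost of a stationary point, whenever $d\log^3(2d)\le n^2$.

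## 1 Introduction

Consider the minimization of an average of possibly non-convex functions,
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1.1}$$
When the component Hessians are $\rho$-Lipschitz, the standard goal is an $(\epsilon,\sqrt{\rho\epsilon})$-local minimum:
$$\|\nabla F(x)\|\le\epsilon,\qquad\lambda_{\min}(\nabla^2F(x))\ge-\sqrt{\rho\epsilon}.\tag{1.2}$$
Cubic regularization (Nesterov and Polyak, 2006) reaches it with $O(n\epsilon^{-3/2})$ component evaluations. Zhou et al. (2018a) showed that variance reduction lowers this to $\widetilde O(n+n^{4/5}\epsilon^{-3/2})$. Their Hessian batch size contains a factor $\log d$, which they regarded as unavoidable, and they suggested that the technique should be useful at higher orders.

For the gradient condition alone, the picture is now complete. With Lipschitz $p$-th derivatives, the complexity is $\Theta(n+n^{1-1/(2p)}\epsilon^{-(p+1)/p})$, with no dependence on $d$ (Zhou and Gu, 2022; Wu et al., 2026). Stationarity, however, concerns a vector, and averages of vectors concentrate equally well in all dimensions. Excluding strict saddles concerns a matrix. Excluding degenerate saddles concerns tensors, whose concentration is much less understood. This leaves the following question:

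*How much can variance reduction save in finding a local minimum, of second or higher order, in dimension $d$?*

We answer it in terms of the quantity
$$\theta_j(n,d)=\max_{\|T_1\|,\dots,\|T_n\|\le1}\mathbb E\Big\|\frac1n\sum_{i=1}^n\sigma_iT_i\Big\|,\tag{1.3}$$
where the $T_i$ are $j$-linear forms on $\mathbb R^d$ and the $\sigma_i$ are independent uniform signs. Our contributions are the following.

- We show that the best possible algorithm multiplies the cost of a full-batch method of order $p$ by exactly $\Theta(\vartheta_p)$, apart from an additive $n$, where
$$\vartheta_p=\max_{1\le j\le p}\theta_j(n,d)^{1/(p+1-j)}.\tag{1.4}$$
The lower bound applies to all randomized algorithms, and there is no logarithmic gap.
- For (1.2), we find that the dimension is free when $\log d\le\sqrt n$, costs a factor $\sqrt{\log d}/n^{1/4}$ beyond that, and cancels the whole benefit of variance reduction once $\log d\ge n$.
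- We improve the known upper bound on $\theta_j$ for every $j\ge3$. This squares, up to logarithms, the range of dimensions in which higher-order local minima provably cost no more than stationary points.

**Notation** We write $\|\cdot\|$ for the Euclidean norm. For a multilinear form, $\|T\|=\sup|T(x_1,\dots,x_j)|$ over unit vectors is the injective norm, and $\|T\|_F$ is the Frobenius norm. Fixing all but one argument to basis vectors gives $\|T\|_F^2\le d^{j-1}\|T\|^2$. Positive constants $c,C$, and those in $O,\Omega,\Theta$, depend only on the orders $p$ or $j$. The symbol $\widetilde O$ hides logarithms, including $\log d$.

## 2 Related Work

The closest algorithms are the variance-reduced Newton methods. Shen et al. (2019) lowered the exponent $4/5$ of Zhou et al. (2018a) to $3/4$, and Zhou and Gu (2022) extended Taylor control variates to every order, for stationary points. Emmenegger et al. (2022) proved the first higher-order lower bounds for (1.1). Wu et al. (2026) closed the gap for stationary points using the dense weak hiding of Peng et al. (2026). These lower bounds concern the gradient condition and cannot grow with $d$. Q. Zhou (2026) studies (1.2) with Lipschitz gradients and Hessian-vector products, which is a different model.

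Higher-order local minima were studied by Anandkumar and Ge (2016) and Cartis et al. (2020), and with subsampled derivatives by Lucchi and Kohler (2023). We know of no earlier tight finite-sum bound for them.

The last related line is tensor concentration. Bandeira et al. (2025a) proved $\theta_j=\widetilde O(d^{1/2-1/(2j)}/\sqrt n)$ by covering arguments; see also Aden-Ali (2025). A polylogarithmic dependence on $d$ is conjectured (Bandeira et al., 2025b). Our inequality transfers two ideas from lower bounds for locally decodable codes: passing to many copies of a vector (Kerenidis and de Wolf, 2004; Briët and Gopi, 2020), and a Cauchy–Schwarz step for order three (Alrabiah et al., 2023).

Table 1: Second-order oracle calls for (1.2), omitting an additive $n$ and fixing $\rho$ and the initial gap.

| Result | Type | Oracle calls |
|---|---|---|
| Nesterov and Polyak (2006) | upper | $O(n\epsilon^{-3/2})$ |
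| Zhou et al. (2018a) | upper | $\widetilde O(n^{4/5}\epsilon^{-3/2})$ |
| Shen et al. (2019) | upper | $\widetilde O(n^{3/4}\epsilon^{-3/2})$ |
| Wu et al. (2026) | lower | $\Omega(n^{3/4}\epsilon^{-3/2})$ |
| This paper | both | $\Theta\big((n^{3/4}+\sqrt{n\min\{n,\log d\}})\,\epsilon^{-3/2}\big)$ |

## 3 The Proposed Algorithm

Each epoch starts with a full pass at a snapshot $z$. This gives the degree-$p$ Taylor polynomial $P_i$ of every $f_i$ at $z$, and their mean $P$. As in Zhou et al. (2018a) and Zhou and Gu (2022), only the residuals $g_i=f_i-P_i$ are then sampled.

**Algorithm 1** Dyadic Variance-Reduced Tensor Method

**Input:** accuracy $\epsilon$, radius $r$, epoch length $\tau$ (a power of two), number of epochs $S$. Set $z=0$ and $b_l=\lceil n(2^l/\tau)^{3/2}\rceil$.

Repeat the following $S$ times.

1. Query all components at $z$. Set $x_0=z$ and $V_0^j=0$ for $1\le j\le p$.
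2. For $t=0,\dots,\tau-1$:
   - If $t\ge1$, let $2^l$ be the largest power of two dividing $t$, and let $t'=t-2^l$. Draw a multiset $I$ of $b_l$ independent uniform indices and set
   $$V_t^j=V_{t'}^j+\frac1{b_l}\sum_{i\in I}\big(\nabla^jg_i(x_t)-\nabla^jg_i(x_{t'})\big).\tag{3.1}$$
   - With $m_t(h)=\sum_{j=1}^p\frac1{j!}(\nabla^jP(x_t)+V_t^j)[h]^j$, set
   $$h_t\in\operatorname*{argmin}_{\|h\|\le2r}\ m_t(h)+\frac\epsilon2\|h\|,\qquad x_{t+1}=x_t+h_t.\tag{3.2}$$
3. Set $z=x_\tau$.

**Output:** one of the $S\tau$ points $x_{t+1}$, chosen uniformly.

The reference points in (3.1) are nested, in the spirit of Zhou et al. (2018b). Their errors form a geometric series, so we need concentration only for independent sums, and none for tensor-valued martingales. The penalty in (3.2) comes from Ekeland's variational principle. It makes every short step end at an approximate local minimum of the model.

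## 4 Main Theory

Fix an integer $p\ge2$.

**Assumption 4.1.** Each $f_i$ is $p$ times differentiable with $\|\nabla^pf_i(x)-\nabla^pf_i(x')\|\le\rho\|x-x'\|$, and $F(0)-\inf F\le\Delta$.

**Definition 4.2** (Local minimum of order $p$)**.** Let $r=\frac14(\epsilon/\rho)^{1/p}$. A point $x$ is an *$\epsilon$-local minimum of order $p$* if
$$F(x')\ge F(x)-\epsilon\|x'-x\|\qquad\text{whenever }\|x'-x\|\le r.\tag{4.1}$$

**Remark 4.3.** Condition (4.1) implies $\|\nabla F(x)\|\le\epsilon$. For $p=2$, applying it at $x\pm ru$ gives $\nabla^2F(x)\succeq-9\sqrt{\rho\epsilon}\,I$. Conversely, by Taylor's theorem, (1.2) implies (4.1) at accuracy $4\epsilon$. So the two notions agree up to a constant factor in $\epsilon$.

For $p=3$, the same test points give, for every unit vector $u$,
$$|\nabla^3F(x)[u]^3|\le\frac3r\nabla^2F(x)[u]^2+\frac{C\epsilon}{r^2}.$$
Thus the Hessian is nearly positive semidefinite, and the third derivative is small in all directions of small curvature. This is a quantitative form of the third-order condition of Anandkumar and Ge (2016).

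**Definition 4.4** (Oracle complexity)**.** A call at $(i,x)$ returns $f_i(x),\nabla f_i(x),\dots,\nabla^pf_i(x)$. Let $\mathsf Q_p$ be the least number of calls with which some randomized algorithm outputs a point satisfying (4.1), with probability at least $2/3$, on every instance in $\mathbb R^d$ obeying Assumption 4.1.

Write $K=\Delta\rho^{1/p}\epsilon^{-(p+1)/p}$, which is the order of the iteration count of a full-batch method.

**Theorem 4.5.** Let $\vartheta_p$ be as in (1.4).

(a) For all $n$ and $d$, Algorithm 1 with suitable $\tau$ and $S$ gives $\mathsf Q_p=O(n+n\vartheta_pK)$.

(b) If $d\ge C(1+K)\log(2+nK)$, then $\mathsf Q_p=\Omega(n+n\vartheta_pK)$.

The proofs are in Appendices A and B. Lemma A.1 shows that $\theta_1=\Theta(n^{-1/2})$ and $\theta_2=\Theta(\min\{1,\sqrt{\log(2d)/n}\})$, which gives the next result.

**Corollary 4.6.** Under the dimension condition of Theorem 4.5(b), the second-order oracle complexity of (1.2) is
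$$\Theta\bigg(n+\Big(n^{3/4}+\sqrt{n\min\{n,\log d\}}\Big)\frac{\Delta\sqrt\rho}{\epsilon^{3/2}}\bigg).$$
For every $p\ge2$, the supremum of $\mathsf Q_p$ over all dimensions is $\Theta(n+nK)$.

**Remark 4.7.** The dependence on $d$ anticipated by Zhou et al. (2018a, Remark 4.9) is therefore a property of the problem and affects every algorithm. In the dimension-free model, a local minimum costs $n^{1/4}$ times more than a stationary point. For $d\le e^{\sqrt n}$, on the other hand, the curvature condition costs only a constant factor.

**Remark 4.8.** The theorem counts oracle calls only. For $p\ge3$, subproblem (3.2) is NP-hard in general, and we make no claim about running time.

## 5 Explicit Rates at Higher Order

Let $\kappa_3=1/6$, and let $\kappa_j=\frac12-\frac1{2\lceil j/2\rceil}$ for $j\ge4$.

**Theorem 5.1** (Tensor Khintchine inequality)**.** For $j\ge3$ and any $j$-linear forms $T_1,\dots,T_n$ on $\mathbb R^d$,
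$$\mathbb E\Big\|\sum_i\sigma_iT_i\Big\|\le C\,d^{\kappa_j}\sqrt{\log(2d)}\,\Big(\sum_i\|T_i\|^2\Big)^{1/2}.$$

The proof is in Appendix C. For $j=3$ and $j=4$, the exponents are $1/6$ and $1/4$. The best earlier exponents we know are $1/3$ and $3/8$.

**Corollary 5.2.** In every dimension,
$$\mathsf Q_3=O\Big(n+\big(n^{5/6}+d^{1/6}\sqrt{n\log(2d)}\big)K\Big).$$
For every $p\ge3$, if $d\log^3(2d)\le n^{6/p}$, then $\mathsf Q_p=O(n+n^{1-1/(2p)}K)$. The latter bound is tight under the condition of Theorem 4.5(b).

*Proof.* For $p=3$, the terms $j=1$ and $j=3$ of $n\vartheta_3$ give the two displayed terms. The term $j=2$ is $O\big((n^{5/6})^{3/4}(\sqrt n\log 2d)^{1/4}\big)$, which they dominate.

For general $p$, note that $\kappa_j\le(j-1)/12$ for all $j\ge3$. The condition on $d$ then gives $\sqrt n\,\theta_j\le Cn^{(j-1)/(2p)}$, and this also holds for $j\le2$. Equivalently, $\theta_j^{1/(p+1-j)}\le Cn^{-1/(2p)}$. ∎

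**Remark 5.3.** The earlier tensor inequality would give this conclusion only up to $d\approx n^{3/p}$.

## 6 Conclusions

The saving that variance reduction offers for local minima of order $p$ is the concentration rate $\vartheta_p$. For $p=2$ this settles the dependence on $n$, $d$ and $\epsilon$ up to constants. For $p\ge3$ the characterization is also exact, but we have evaluated it only in the range of Corollary 5.2 and in exponentially large dimension. The true order of $\theta_j$ for $j\ge3$ remains open, and the polylogarithmic conjecture is not proved here.

## A Proof of the Upper Bound

**Lemma A.1.**

(i) $\theta_j(b,d)\le2\sqrt{n/b}\,\theta_j(n,d)$ for $1\le b\le n$.

(ii) $\theta_j$ is nondecreasing in $d$, and $\theta_j(n,kd)\le k^j\theta_j(n,d)$ for integers $k\ge1$.

(iii) $(2n)^{-1/2}\le\theta_1\le n^{-1/2}$, and $\theta_2=\Theta(\min\{1,\sqrt{\log(2d)/n}\})$.

*Proof.* (i) Repeat each of $b$ extremal forms $k=\lfloor n/b\rfloor$ times and pad with zeros. The coefficients of the $b$ forms are then independent and symmetric. By the scalar Khintchine inequality, each has mean absolute value at least $\sqrt{k/2}$. Jensen's inequality, conditionally on their signs, gives
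$$n\theta_j(n,d)\ge\sqrt{k/2}\;b\,\theta_j(b,d).$$
Now use $k\ge n/(2b)$.

(ii) Pad with zeros for monotonicity. For the inequality, split each argument into $k$ blocks.

(iii) For $\theta_1$, take equal vectors for the lower bound and second moments for the upper bound. The upper bound on $\theta_2$ is the matrix Khintchine inequality (Tropp, 2012). For the lower bound, let $b=\min\{n,1+\lfloor\log_2d\rfloor\}$. Take $b$ diagonal matrices whose diagonal positions list all sign patterns up to a global sign. This shows $\theta_2(b,d)=1$, and (i) applies. ∎

*Proof of Theorem 4.5(a).* Take $r$ from Definition 4.2, so that $\rho(2r)^p\le\epsilon/4$. Let $\tau$ be the largest power of two not exceeding $\max\{1,1/(1100\vartheta_p)\}$, and let $S=\lceil100K/\tau\rceil$. Since $\vartheta_p\ge1/n$, we have $\tau\le n$.

*Cost.* Level $l$ occurs $\tau/2^{l+1}$ times in an epoch and costs $2b_l$ calls each time. An epoch therefore costs at most
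$$n+2\tau+n\sum_{2^l<\tau}(2^l/\tau)^{1/2}\le6n.$$
Since $1/\tau\le2200\vartheta_p$, the total is $O(n+n\vartheta_pK)$.

*Estimation error.* Define
$$E_t^j=\nabla^jP(x_t)+V_t^j-\nabla^jF(x_t),\qquad e_t=\sum_{j=1}^p(2r)^{j-1}\|E_t^j\|.$$
An epoch stays within distance $2r\tau$ of $z$. On that ball, $\nabla^jg_i$ is Lipschitz with constant $\rho(2r\tau)^{p-j}$. So each summand of (3.1) has norm at most $\rho(2r\tau)^{p+1-j}2^l/\tau$.

Condition on the past. By symmetrization and Lemma A.1(i), the expected error of the batch is at most this norm bound times
$$2\theta_j(b_l,d)\le4(\tau/2^l)^{3/4}\theta_j(n,d).$$
The error $E_t^j$ contains at most one batch from each level. Hence
$$\mathbb E\|E_t^j\|\le4\theta_j\rho(2r\tau)^{p+1-j}\sum_{2^l<\tau}(2^l/\tau)^{1/4}\le22\rho\,(2r\tau\vartheta_p)^{p+1-j}.$$
If $\tau>1$, summing over $j$ gives $\mathbb Ee_t\le11\epsilon\tau\vartheta_p\le\epsilon/100$. If $\tau=1$, then $e_t=0$.

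*Descent.* By Taylor's theorem, $h\mapsto F(x_t+h)-m_t(h)$ is $(\epsilon/8+e_t)$-Lipschitz on $\|h\|\le2r$. Comparing $h_t$ with $0$ in (3.2) gives
$$F(x_{t+1})\le F(x_t)-\tfrac38\epsilon\|h_t\|+2re_t.$$
Sum over all $S\tau\ge100K$ steps and use $\Delta/(\epsilon r)=4K$. The step selected for output satisfies $\mathbb E\|h_t\|\le0.16r$. By Markov's inequality, with probability at least $0.8$ it has both $\|h_t\|\le r$ and $e_t\le3\epsilon/8$.

On that event, every $h$ with $\|h-h_t\|\le r$ is feasible in (3.2), so $m_t(h)\ge m_t(h_t)-\frac\epsilon2\|h-h_t\|$. The model error is $\frac\epsilon2$-Lipschitz, and (4.1) follows at $x_{t+1}$. ∎

## B Proof of the Lower Bound

Fix $j\in\{1,\dots,p\}$. The hard instance alternates between a slope of length $R$ and a region in which descent requires a direction where an average of $j$-linear forms is large. The slope gives room to switch on large component forms smoothly, and finding the direction takes $\Omega(n)$ calls.

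The flat gates follow Carmon et al. (2020), and the smooth progress indicator follows Arjevani et al. (2023). The case $j=1$ recovers the bound of Wu et al. (2026) by the hiding principle of Peng et al. (2026). The new difficulty is that a form of order $j\ge3$ can have many local maxima of small value on the sphere. The gate must open at all of them while remaining smooth.

### B.1 A gate for one form

Fix a smooth nonincreasing function $\chi$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $y=(y^1,\dots,y^j)\in(\mathbb R^{d_1})^j$, write $T(y)=T(y^1,\dots,y^j)$.

Call a $j$-linear form $N$ *admissible* if $\frac12\le\|N\|\le2$. In that case
$$|N(y)|\le2\|y\|^j,\qquad\|\nabla^aN(y)\|\le C\|y\|^{j-a}\quad(a\le j),$$
and some unit vector $y^*$ has $N(y^*)\ge\nu:=\frac12p^{-p/2}$.

Let $r_0\in(0,1]$ be a constant chosen later. Until then, no constant depends on $r_0$. Put $v=\nu r_0/16$ and $j_*=\max\{2,2\lfloor j/2\rfloor\}$. Let $\mu=v^{j-2}$ if $j\ge3$, and $\mu=0$ otherwise. Define
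$$U(y)=v\|y\|^{j_*}+\mu\|y\|^2+(\|y\|-2)_+^{p+1}.$$
The first two terms are polynomials of degree at most $p$, so $\nabla^pU$ is $C$-Lipschitz. Comparing growth rates, there is a constant $B\ge1$ such that, for all admissible $N$ and all $R\ge1$,
$$\|y\|>B\ \Longrightarrow\ \|\nabla U(y)\|>2+2\big\|\nabla\big(N(y)\chi(\|y\|/R)\big)\big\|.\tag{B.1}$$

**Lemma B.1.** There is a constant $c_1$ such that, for every admissible $N$, the function
$$\Gamma_N(y)=\chi\Big(\frac{\|y\|}B\Big)\bigg[1-\chi\Big(\frac{N(y)}{c_1(v+\|\nabla N(y)\|^2)}\Big)\bigg]$$
has the following properties.

(i) $\|\nabla^a\Gamma_N\|\le Cv^{-a/2}$ for $0\le a\le p+1$.

(ii) Its support lies in $Z_N=\{y:\|y\|\le2B,\ N(y)\ge c_1v\}$.

(iii) Let $H=U-N$ and $\delta=v^{p-1}/2^{p+1}$. Suppose $\|y\|\le B$ and $H(y')\ge H(y)-\delta\|y'-y\|$ whenever $\|y'-y\|\le r_0$. Then $\Gamma_N(y)=1$.

*Proof.* Part (ii) is immediate. For (i), put $g=v+\|\nabla N\|^2$. On $\|y\|\le2B$ we have $v\le g\le C$. The gradients of $N$ and $g$ are at most $C\sqrt g$, and their higher derivatives are bounded. Where the bracket varies, we also have $|N|\le Cg$. At such points the $a$-th derivatives of $N$ and $g$ are at most $Cg^{1-a/2}$ for all $a\ge0$. The quotient rule gives $\|\nabla^a(N/g)\|\le Cg^{-a/2}$, and (i) follows.

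For (iii), the hypothesis gives $\|\nabla H(y)\|\le\delta\le v$. We first rule out $\|y\|\le1$. The last term of $U$ vanishes at all points used in these cases.

- If $j=1$, then $\|\nabla H(y)\|\ge\nu-2v>\delta$.
- If $j=2$, the average of $H(y\pm r_0y^*)-H(y)$ is at most $-(\nu-v)r_0^2<-\delta r_0$.
- Let $j\ge3$ and $\|y\|\le v$. Put $s=r_0/2$, so that $v=\nu s/8$. Since $j_*\ge j-1$, we have $H(sy^*)\le-\frac34\nu s^j$. Also $H(y)\ge-2v^j\ge-\frac14\nu s^j$. Moving to $sy^*$ has length at most $r_0$ and gains at least $\frac12\nu s^j>\delta r_0$.
- Let $j\ge3$ and $t=\|y\|\in[v,1]$. Write $\phi(s)=H(sy/t)=-as^j+vs^{j_*}+\mu s^2$. Then
$$s^{1-j}\phi'(s)=-ja+j_*vs^{j_*-j}+2\mu s^{2-j}.$$
Since $j_*\le j$ and $\phi'(t)\le\delta$, for $s\in[t,t+v]$ we get
$$\phi'(s)\le\delta(s/t)^{j-1}-2\mu s\big((s/t)^{j-2}-1\big)\le2^{j-1}\delta-2\mu(s-t).$$
Hence $\phi(t+v)-\phi(t)\le2^{j-1}\delta v-v^j<-\delta v$.

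Each case contradicts the hypothesis, so $1<\|y\|\le B$. There $\nabla U(y)=\lambda y$ with $2v\le\lambda\le C$, and $\|\nabla N(y)-\lambda y\|\le\delta$. Euler's identity gives
$$jN(y)\ge\lambda\|y\|^2-\delta\|y\|\ge\lambda/2,$$
while $g\le\lambda+(2B\lambda)^2\le C\lambda$. Thus $N/g\ge2c_1$ for a suitable $c_1$, and $\Gamma_N(y)=1$. ∎

### B.2 The hard instance

Let $\theta\in(0,1]$ and $R=R_0\theta^{-1/(p+1-j)}$, where $R_0$ is a large constant. The instance has $M$ links. Link $k$ consists of a unit vector $u_k\in\mathbb R^m$ and $j$-linear forms $X_{k,1},\dots,X_{k,n}$ of norm at most one, such that
$$N_k=\frac1{n\theta}\sum_iX_{k,i}\quad\text{is admissible.}$$

The variables are $y$ and $w_1,\dots,w_M\in\mathbb R^m$. Define $\omega(w)=\sqrt{1+\|w\|^2}$ and
$$t_k=2\langle u_k,w_k\rangle-\omega(w_k),\qquad\psi_k=1-\chi(t_k/R),\qquad\alpha_k=\psi_{k-1}\,\chi\Big(2\sum_{l\ge k}\psi_l\Big),$$
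with $\psi_0=1$. Let $\Lambda$ and $\Phi$ vanish at $-\infty$ and satisfy
$$\Lambda'(t)=2\big(1-\chi(t+1)\big)\chi\big(t/(2R)\big),\qquad\Phi'(t)=2\chi(t)\chi(-t-5).$$
Thus $\Lambda=0$ on $(-\infty,0]$, $\Lambda'=2$ on $[1,2R]$, and $\Phi'=2$ on $[-6,1]$. Moreover $0\le\Lambda\le8R$ and $0\le\Phi\le18$. The components are
$$f_i=U(y)+\eta\sum_{k=1}^M\big[\omega(w_k)-\Lambda(t_k)\big]-\sum_{k=1}^M\alpha_k\Big[\frac{X_{k,i}(y)}\theta\chi\Big(\frac{\|y\|}R\Big)+\eta\,\Gamma_{N_k}(y)\Phi(t_k)\Big].\tag{B.2}$$

**Lemma B.2.** There are constants $\rho_0,r_0,R_0$ such that, with $\epsilon_0=\rho_0(4r_0)^p$ and $\eta=4\epsilon_0$:

(i) each $\nabla^pf_i$ is $\rho_0$-Lipschitz, and $F(0)-\inf F\le CMR$;

(ii) every $\epsilon_0$-local minimum of order $p$ has $t_M>0$.

*Proof.* We first show that, for every unit direction $h$ and $0\le a\le p+1$,
$$\sum_k\alpha_k\le2,\qquad\sum_k|\partial_h^a\alpha_k|\le CR^{-a}.\tag{B.3}$$
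We have $\|\nabla^a\omega\|\le C\omega^{1-a}$ and $t_k\le\omega(w_k)$, so $\|\nabla^a\psi_k\|\le CR^{-a}$. A nonnegative function with bounded second derivative has derivative at most a constant times its square root. Applying this to $1-\chi$ gives $\|\nabla\psi_k\|\le C\sqrt{\psi_k}/R$.

At a given point, only indices $k$ with $\sum_{l\ge k}\psi_l<1$ contribute to (B.3). They form a final segment $k\ge k_0$, and $\sum_{l\ge k_0-1}\psi_l\le2$. It follows that
$$\sum_{l\ge k_0-1}|\partial_h^a\psi_l|\le CR^{-a}.$$
For $a=1$ this uses Cauchy–Schwarz, and for $a\ge2$ it uses $\sum_l\|h_l\|^a\le1$. The chain and product rules now give (B.3).

(i) By polarization it suffices to bound directional derivatives of order $p+1$. The $a$-th derivative of $\theta^{-1}X_{k,i}(y)\chi(\|y\|/R)$ is at most $C\theta^{-1}R^{j-a}$. By (B.3), these terms contribute at most $C\theta^{-1}R^{j-p-1}\le C$.

Choose $\rho_0$ to exceed this contribution and that of $U$ together by one. The terms containing $\eta$ contribute at most
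$$C\eta v^{-(p+1)/2}\le Cr_0^{(p-1)/2}.$$
Now fix $r_0$ so small that this is at most $1$, and that
$$\epsilon_0+36\eta\sup\|\nabla\Gamma_N\|\le Cr_0^{p-1/2}\le\delta.\tag{B.4}$$
This is possible because $\delta=cr_0^{p-1}$. The gap bound follows from $F(0)=\eta M$, from $U(y)-4\|y\|^j\ge-C$, and from the bounds on $\Lambda$ and $\Phi$.

(ii) The radius in (4.1) is $r_0$. At such a minimum, $\|\nabla F\|\le\epsilon_0$, so (B.1), (B.3) and (B.4) give $\|y\|\le B$.

The part of $\nabla_wF$ that comes from differentiating the $\alpha_k$ then has norm at most $C/R$. Choose $R_0\ge B+1$ so that this is at most $\eta/4$. For every $k$ we obtain
$$\|\nabla\omega(w_k)-\beta_k\nabla t_k\|\le\tfrac12,\qquad\beta_k=\Lambda'(t_k)+\alpha_k\Gamma_{N_k}(y)\Phi'(t_k)\ge0.\tag{B.5}$$
Since $\langle u_k,\nabla t_k\rangle\ge1$ and $\|\nabla\omega\|\le1$, this forces $\beta_k<2$. Hence $t_k\notin[1,2R]$, and every $\psi_k$ is $0$ or $1$.

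Suppose $\psi_M=0$, and let $k-1$ be the largest index with $\psi_{k-1}=1$. Then $\alpha_k=1$, and all other $\alpha_l$ vanish. As a function of $y$ on the ball of radius $B+1$,
$$F=U-N_k-\eta\,\Gamma_{N_k}\Phi(t_k)+\text{const}.$$
By (B.4) and Lemma B.1(iii), $\Gamma_{N_k}(y)=1$. Now $\beta_k<2$ and $\psi_k=0$ force $t_k<-6$.

Since $|t_k|\le3\omega(w_k)$, we have $\omega(w_k)\ge2$. Also $\langle w_k,\nabla t_k\rangle=t_k+1/\omega(w_k)<0$. The vector in (B.5) therefore has component at least $\|w_k\|/\omega(w_k)\ge\sqrt3/2$ along $w_k$, a contradiction. So $\psi_M=1$. ∎

### B.3 Hiding the gate

**Lemma B.3.** Suppose that one of the following holds, with $C$ sufficiently large:

- $j=1$, $\theta=n^{-1/2}$ and $d_1\ge C\log(2n)$;
- $j\ge2$, $\theta=\theta_j(n,d_1)$ and $n\theta^2\ge C\log(2n)$.

Then there are random forms $X_1,\dots,X_n$ of norm at most one, with $N=\sum_iX_i/(n\theta)$ always admissible, that have the following property. Any procedure that alternately proposes a point and reads one $X_i$ has probability at most $1/16$ of proposing a point of $Z_N$ in its first $n_0=\lfloor cn\rfloor$ attempts.

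*Proof.* For $j=1$, take independent uniform vectors in $\{\pm d_1^{-1/2}\}^{d_1}$. Then $\|N\|^2$ has mean $1$ and variance at most $2/d_1$.

For $j\ge2$, take $X_i=\sigma_iT_{\pi(i)}$, where the $T_i$ attain (1.3) and $\pi$ is a uniform permutation. Then $\|N\|$ has mean $1$, and by the Efron–Stein inequality its variance is at most $1/(n\theta^2)$.

In both cases $N$ is admissible with probability at least $1/2$. We will condition on this event, so it suffices to prove the bound $1/32$ before conditioning.

We may assume that the procedure reads a new index each time. By exchangeability, we may also assume that it reads them in the order $1,2,\dots$. Let $\zeta=c_1v/(2(2B)^p)$. If a proposal $y$ made after $a$ readings lies in $Z_N$, then $\|y\|\le2B$ and
$$\Big\|\sum_{i\le a}X_i\Big\|\ge\zeta n\theta\qquad\text{or}\qquad\sum_{i>a}X_i\Big(\frac y{2B}\Big)\ge\zeta n\theta.$$

By Doob's inequality and Lemma A.1, the first event occurs for some $a\le n_0$ with probability at most $2\sqrt{n_0/n}/\zeta$. For the second event, $y$ is independent of the unread signs. Hoeffding's inequality bounds its probability by $e^{-\zeta^2d_1/2}$ if $j=1$, and by $e^{-\zeta^2n\theta^2/2}$ if $j\ge2$. A union bound over $a$ completes the proof, for small $c$ and large $C$. ∎

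### B.4 Proof of Theorem 4.5(b)

*The term $n$.* Let
$$f_i(x)=\epsilon^2x_1^2/\Delta-2n\epsilon\sigma x_1\mathbf 1\{i=i^*\},$$
with a uniform sign $\sigma$ and a uniform index $i^*$. The initial gap is $\Delta$, and the two signs give disjoint sets of $\epsilon$-stationary points. With at most $n/10$ calls, the success probability is at most $1/10+1/2$. Hence $\mathsf Q_p>n/10$.

*Scaling.* Let $d_1=\lfloor d/(2p)\rfloor$. By Lemma A.1(ii), $\theta_j(n,d_1)\ge c\,\theta_j(n,d)$. If $j\ge2$ and $n\theta_j(n,d_1)^2<C\log(2n)$, then $\theta_j^{1/(p+1-j)}=O(n^{-1/(2p)})$, so the term $j=1$ dominates. It therefore suffices to prove $\mathsf Q_p=\Omega(nK/R)$ for $j=1$ and for the remaining $j\ge2$, with $\theta$ as in Lemma B.3.

Replace $f_i(x)$ in (B.2) by $(\epsilon s/\epsilon_0)f_i(x/s)$, where $s=(\epsilon/\rho)^{1/p}/(4r_0)$. This maps $(\epsilon_0,\rho_0,r_0)$ to $(\epsilon,\rho,r)$. The initial gap is at most $\Delta$ when $M=\lfloor cK/R\rfloor$.

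If $M=0$, the bound $n/10$ suffices. Otherwise take $m=\lceil8\log(16M^2n)\rceil$. The condition on $d$ ensures that $jd_1+Mm\le d$ and $d_1\ge C\log(2n)$. We work with the unscaled instance from now on.

Draw the links independently, with $u_k$ uniform on the sphere and the forms as in Lemma B.3. Fix the algorithm's random seed, and suppose it makes fewer than $M(n_0+1)/2$ calls.

*A simulated oracle.* The simulation keeps a level $\ell$, initially $1$. A call at level $\ell\le M$ *opens* the link if its $y$-part lies in $Z_{N_\ell}$. The call is answered from (B.2) with two changes:

- $\psi_k$ and $\Lambda(t_k)$ are replaced by zero for all $k\ge\ell$;
- $\Gamma_{N_\ell}$ is replaced by zero unless the call opens the link.

After an opening call, the level increases by one.

By Lemma B.1(ii), a simulated answer is the true one whenever $t_k<0$ for all $k\ge\ell$ at the query point. No answer uses $u_k$ before link $k$ is opened. Moreover, $t_k\ge0$ requires $\langle u_k,w_k\rangle>\|w_k\|/2$. For a point chosen at level at most $k$, this has probability at most $e^{-m/8}$.

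Take a union bound over the links, the calls and the output. Except with probability $1/8$, the simulated and true runs coincide, and the output has $t_M<0$ unless all links have been opened.

*Counting calls.* Until link $\ell$ is opened, an answer at level $\ell$ for component $i$ depends only on earlier links and on $X_{\ell,i}$. Answers at earlier levels do not involve link $\ell$. By Lemma B.3, the link is opened within $n_0$ calls of reaching its level with probability at most $1/16$.

By Markov's inequality, with probability at least $7/8$ fewer than $M/2$ links are opened that quickly. Opening all the links would then take at least $M(n_0+1)/2$ calls, which exceeds the budget.

By Lemma B.2(ii), the success probability is at most $1/4$. Hence $\mathsf Q_p\ge M(n_0+1)/2=\Omega(nK/R)$. ∎

## C Proof of the Tensor Khintchine Inequality

We begin with a matrix inequality whose variance is measured only on the test vectors.

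**Lemma C.1.** Let $O_1,\dots,O_n$ be symmetric $D\times D$ matrices, and let $\mathcal S$ be a set of unit vectors. Then
$$\mathbb E\sup_{\Psi\in\mathcal S}\sum_i\sigma_i\langle\Psi,O_i\Psi\rangle\le\Big(2\log D\ \sup_{\Psi\in\mathcal S}\sum_i\|O_i\Psi\|^2\Big)^{1/2}.$$

*Proof.* For a fixed symmetric matrix $H$ and a random symmetric matrix $X$, Lieb's theorem gives
$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$$
(Tropp, 2012, Corollary 3.3). Apply this $n$ times, using $\log\cosh(\lambda O_i)\preceq\lambda^2O_i^2/2$, to get
$$\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_i\sigma_iO_i-\frac{\lambda^2}2\sum_iO_i^2\Big)\le D.$$
By Jensen's inequality, the largest eigenvalue of the exponent has expectation at most $\log D$. Test it on $\mathcal S$ and optimize over $\lambda>0$. ∎

Let $\mathcal X$ be a symmetric subset of the Euclidean unit ball. For a $2s$-linear form $Q$ and $A\subseteq\{1,\dots,2s\}$, let $\|Q\|_A$ be the largest Frobenius norm obtained by fixing the arguments outside $A$ to points of $\mathcal X$. In particular, $\|Q\|_\emptyset=\sup_{\mathcal X^{2s}}|Q|$. Call $A$ *one-sided* if it lies in $\{1,\dots,s\}$ or in $\{s+1,\dots,2s\}$.

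**Lemma C.2.** For every integer $k\ge1$,
$$\mathbb E\Big\|\sum_i\sigma_iQ_i\Big\|_\emptyset\le C\Big(k\log(2d)\sum_i\sum_{A\text{ one-sided}}k^{-|A|}\|Q_i\|_A^2\Big)^{1/2}.$$

*Proof.* Let $\mathcal H=\mathbb R^d\oplus\mathbb R^d\oplus\mathbb R$, with projections $\pi_1,\pi_2$ onto the first two summands. Define $B_i$ on $\mathcal H^{\otimes s}$ by
$$\Big\langle\bigotimes_a\xi_a,\ B_i\bigotimes_a\xi_a'\Big\rangle=Q_i(\pi_1\xi_1,\dots,\pi_1\xi_s,\pi_2\xi_1',\dots,\pi_2\xi_s'),$$
and put $W_i=B_i+B_i^\top$.

Given $x_1,\dots,x_{2s}\in\mathcal X$, choose unit vectors $\xi_a=(x_a/\sqrt2,\,x_{s+a}/\sqrt2,\,*)$, where the last coordinate supplies the normalization. With $\xi=\bigotimes_a\xi_a$,
$$\langle\xi,W_i\xi\rangle=2^{1-s}Q_i(x_1,\dots,x_{2s}).$$

Now take $k$ copies of each factor, and put $\Psi=\xi_1^{\otimes k}\otimes\dots\otimes\xi_s^{\otimes k}$. There are $k^s$ ways to select one copy from each group. Let $O_i$ be the average, over these selections, of the operator that applies $W_i$ to the selected copies and the identity to the others. It does not depend on the $x_a$, and $\langle\Psi,O_i\Psi\rangle=\langle\xi,W_i\xi\rangle$.

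For $A\subseteq\{1,\dots,s\}$, obtain $q_A$ from $W_i\xi$ by projecting factor $a$ onto $\xi_a^\perp$ if $a\in A$, and onto $\xi_a$ otherwise. Then $W_i\xi=\sum_Aq_A$, and
$$\|q_A\|\le\|Q_i\|_A+\|Q_i\|_{s+A}.$$

The vector obtained by inserting $q_A$ into $\Psi$ depends only on the copies selected in the groups of $A$. Different choices of $A$, or of these copies, give orthogonal vectors. Consequently
$$\|O_i\Psi\|^2=\sum_Ak^{-|A|}\|q_A\|^2.$$
Apply Lemma C.1 with $D=(2d+1)^{sk}$. ∎

*Proof of Theorem 5.1.* Let $\mathcal X$ be the unit ball, and write $V^2=\sum_i\|T_i\|^2$ and $L=\log(2d)$.

*Orders $j\ge4$.* If $j=2s$, then $\|T_i\|_A^2\le d^{|A|-1}\|T_i\|^2$ for nonempty $A$. With $k=\lceil d^{1-1/s}\rceil$, we have $d^{l-1}\le k^l$ for all $l\le s$. Lemma C.2 gives the bound $C\sqrt{kL}\,V$, as required. If $j$ is odd, first tensor every $T_i$ with a fixed unit vector.

*Order $3$.* Let $Y=\sum_i\sigma_iT_i$, so that $\|Y\|^2=\sup_{x,y}\|Y(x,y,\cdot)\|^2$. In the expansion of this square, the diagonal terms contribute at most $V^2$.

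Let $I$ be a uniformly random subset of $\{1,\dots,n\}$. An ordered pair of distinct indices has its first member in $I$ and its second outside $I$ with probability $1/4$. Hence
$$\mathbb E\|Y\|^2\le V^2+4\,\mathbb E\Big\|\sum_{i\in I}\sigma_iQ_i\Big\|,\tag{C.1}$$
where
$$Q_i(x,x',y,y')=\langle T_i(x,y,\cdot),Y'(x',y',\cdot)\rangle,\qquad Y'=\sum_{l\notin I}\sigma_lT_l.$$

Define the norm
$$\varphi(T)=\max\Big\{\sup_x\|T(x,\cdot,\cdot)\|_F,\ \sup_y\|T(\cdot,y,\cdot)\|_F\Big\}.$$
Both terms are spectral norms of $d\times d^2$ matrices, and $\varphi(T_i)\le\sqrt d\,\|T_i\|$. The matrix Khintchine inequality gives $\mathbb E\varphi(Y')\le C\sqrt{dL}\,V$. Jensen's inequality gives $\mathbb E\|Y'\|\le\mathbb E\|Y\|$.

For $|A|\le1$, we have $\|Q_i\|_A\le\|T_i\|\,\|Y'\|$. For $A=\{1,2\}$, the relevant matrix is $T_i(\cdot,y,\cdot)\,Y'(\cdot,y',\cdot)^\top$, whose Frobenius norm is at most $\|T_i\|\varphi(Y')$. The same bound holds for $A=\{3,4\}$.

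Apply Lemma C.2 in (C.1), conditionally on $I$ and $Y'$. With $a=\mathbb E\|Y\|/V$, this yields
$$a^2\le1+C\sqrt{kL}\,\Big(a+\frac{\sqrt{dL}}k\Big).$$
Taking $k=\lceil d^{1/3}\rceil$ gives $a\le Cd^{1/6}\sqrt L$. ∎

## References

- I. Aden-Ali. On the injective norm of sums of random tensors and the moments of Gaussian chaoses. Preprint, 2025.
- O. Alrabiah, V. Guruswami, P. Kothari, P. Manohar. A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. STOC, 2023.
- A. Anandkumar, R. Ge. Efficient approaches for escaping higher order saddle points in non-convex optimization. COLT, 2016.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.
- A. Bandeira, S. Gopi, H. Jiang, K. Lucca, T. Rothvoss. Tensor concentration inequalities: a geometric approach. STOC, 2025a.
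- A. Bandeira, A. Kireeva, A. Maillard, A. Rödder. Randomstrasse101: open problems of 2024. Preprint, 2025b.
- J. Briët, S. Gopi. Gaussian width bounds with applications to arithmetic progressions in random settings. IMRN, 2020.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.
- C. Cartis, N. Gould, Ph. Toint. Sharp worst-case evaluation complexity bounds for arbitrary-order nonconvex optimization with inexpensive constraints. SIAM J. Optim., 2020.
- N. Emmenegger, R. Kyng, A. Zehmakan. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. AISTATS, 2022.
- I. Kerenidis, R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. JCSS, 2004.
- A. Lucchi, J. Kohler. A sub-sampled tensor method for non-convex optimization. IMA J. Numer. Anal., 2023.
- Yu. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. Math. Program., 2006.
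- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- Z. Shen, P. Zhou, C. Fang, A. Ribeiro. A stochastic trust region method for non-convex minimization. arXiv:1903.01540, 2019.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202, 2026.
- D. Zhou, Q. Gu. Dimension-free complexity bounds for high-order nonconvex finite-sum optimization. ICML, 2022.
- D. Zhou, P. Xu, Q. Gu. Stochastic variance-reduced cubic regularized Newton method. arXiv:1802.04796, 2018a.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018b.
- Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807, 2026.
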